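# On the Limits of Lower Bounds for Probabilities of Causation in Causal Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Wang, Jordan and Song score the features of a causal graph by their *probabilities of causation* (POC), bound these scores below by causal effects, and optimize the sum of the effects. We study how far such bounds can be improved when the ancestors of the outcome form a tree, the variables are finite-valued, the noises are independent, and the scored features are binary.

Suppose a feature reaches the outcome through $m$ mediators with at most $k$ values each. We prove that a nested optimal transport bound, computable in polynomial time, is within a factor $2(C\log k)^{\lfloor m/2\rfloor}$ of the sharp lower bound. We construct distributions for which the nested bound equals the total effect, yet every compatible structural causal model has a POC at least $(c\log k)^{\lfloor m/2\rfloor}$ times larger. The worst case thus costs one logarithm for every two mediators.

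For sums, even individually sharp bounds can fail. For each $\varepsilon>0$, we give trees with bounded alphabets and arbitrarily many scored features $p$ in which each feature can separately have POC equal to its total effect. The effects sum to less than one, while the POCs sum to at least $p^{1-\varepsilon}$ in every compatible model. Finally, for unrestricted alphabets, every polynomial-time lower bound loses a factor exponential in $m$ unless $\mathrm P=\mathrm{NP}$.

## 1 Introduction

Selecting the causes of an outcome requires a measure of how much each feature matters. Cai et al. [1] use the probability that changing the feature would change the outcome. This probability is usually not identified, so they bound it from below (their Theorem 4.4) and relate the bound to the total effect (their Theorem 4.6). Equality holds under monotonicity. Their algorithm for learning a *necessary and sufficient causal graph* (NSCG) then uses a sum of absolute effects in place of a sum of POCs. They leave open how the two scores differ on general feature and outcome spaces.

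Their marginal bound uses only the distribution of one feature and the outcome, whereas the graph also describes the variables in between. For example, a genetic variant may act on a trait through a sequence of expression profiles. For a chain of binary variables, knowing the intermediate transitions does not raise the lower bound [3]. Mediators with many values behave differently. A structural equation must answer all of its possible inputs with one draw of its noise, and it may be unable to keep every relevant pair of answers close. This can force changes in individual outcomes that average effects do not reveal.

We quantify this phenomenon for tree-shaped NSCGs with finite-valued variables, independent noises and binary scored features. We make three **contributions**.

- We determine the worst-case ratio between the sharp lower bound and the nested transport bound. With $m$ mediators of at most $k$ values, it is $(\Theta(\log k))^{\lfloor m/2\rfloor}$, up to a factor of two. This order is reached even when the nested bound equals the total effect.
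- We show that monotonicity can be possible for each of $p$ features while the sum of their POCs must exceed the sum of their effects by a factor $p^{1-\varepsilon}$. The alphabet size depends only on $\varepsilon$. No improvement of the individual bounds can remove this gap.
- We show that, for unrestricted alphabets and $m\ge2$, approximating the sharp bound within $\alpha^{\lfloor m/2\rfloor}$ is NP-hard for an absolute constant $\alpha>1$.

### 1.1 Related Works

The basic *bounds on probabilities of causation* are due to Tian and Pearl [2]. Mueller et al. [4] refine them with covariates and mediators. Closest to our setting, Dawid et al. [3] solve the case of binary chains, and we use their observation that POCs multiply across binary variables. Recent work gives sharp multivalued bounds from experimental and observational margins [5], and improvements from a mediator for some contrasts of nonbinary outcomes [6]. Qi and Xiong [7] show that sharp bounds on two counterfactual means need not be attained together. General counterfactual bounds can be written as polynomial programs [8]. Exact inference with partly specified noise distributions is NP-hard on polytrees [9]. We know of no earlier result giving the worst-case gap in terms of the number and size of the mediators.

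Our tools come from *simultaneous couplings*. The nested bound is an instance of the nested distance [10], which Cheridito and Eckstein [11] extend to causal graphs. For the discrete metric, one can couple all distributions at once within twice the pairwise optimum [12, 13]. Lorberbom et al. [14] study this loss for causal mechanisms. For a general metric on $k$ points, the loss in one step is $O(\log k)$ [12, 15, 16], and Khot and Naor [17] obtain a matching obstruction from cosets of linear codes. Applying the one-step result repeatedly costs a logarithm at each step. Our upper bound shows that two consecutive mechanisms can share one logarithm.

Our examples also relate to *realizable monotonicity*. Fill and Machida [18] show that distributions which admit ordered couplings pair by pair need not admit one ordered coupling together. We modify the code construction of [17] so that its pairwise couplings are ordered. This turns a transport gap into a gap between POCs and total effects.

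## 2 Framework

**Graph terminology.** We take the NSCG $\mathcal G$ to consist of the outcome $Y$ and its ancestors. We call it a *causal tree* if every node other than $Y$ has exactly one child in $\mathcal G$. Each feature $Z_i$ then has a unique directed path to $Y$. The interior nodes of the path are its *mediators*. The off-path parents of the mediators and of $Y$ are its *covariates*.

**Notations and assumptions.** A *model* is a graph $\mathcal G$ with a distribution $\mathbb P$ that factorizes over it. Write $K_V(\cdot\mid\cdot)$ for the conditional distribution of a node $V$ given its parents. We assume:

(A1). **Finite tree:** $\mathcal G$ is a causal tree. Each variable has finitely many values, all with positive probability. Scored features take values in $\{0,1\}$.

(A2). **Independent noises:** the data come from a structural causal model (SCM) with mechanisms $V=h_V(\text{parents of }V,e_V)$ and mutually independent noises $e_V$.

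Such an SCM is *compatible* if it generates $\mathbb P$. The parents of any node are independent under (A1), so $\mathbb P$ determines every row of $K_V$. There are no back-door paths from a feature to $Y$, so $Y(Z_i=z)$ has law $\mathbb P(Y\in\cdot\mid Z_i=z)$.

Summing the marginal POC of [1] over outcome values gives
$$\mathrm{POC}_i=\sum_y\text{M-POC}_i(y)=\mathbb P\{Y(Z_i=1)\ne Y(Z_i=0)\}.$$
Summing the positive parts of their lower bounds gives
$$\mathrm{TV}_i=\mathrm{TV}\{\mathbb P(Y\in\cdot\mid Z_i=1),\ \mathbb P(Y\in\cdot\mid Z_i=0)\},$$
where $\mathrm{TV}$ denotes total variation distance. For binary $Y$, let $TE_i=\mathbb EY(Z_i=1)-\mathbb EY(Z_i=0)$. Then $\mathrm{TV}_i=|TE_i|$, and the probability of necessity and sufficiency is $(\mathrm{POC}_i+TE_i)/2$.

For a pseudometric $d$, let $\mathrm{OT}_d(\nu,\nu')$ be the least expected distance over couplings of $\nu$ and $\nu'$. This is again a pseudometric. The letters $c$ and $C$ denote positive absolute constants.

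## 3 Sharp and Nested Lower Bounds

The best possible lower bound uses the whole model.

**Definition 3.1** (Sharp Bound). $\mathrm{SB}_i$ is the minimum of $\mathrm{POC}_i$ over all compatible SCMs.

The minimum exists by compactness, since a mechanism amounts to a distribution over finitely many functions. We compare it with a quantity computed backward from the outcome.

**Definition 3.2** (Nested Bound). Set $d_Y(y,y')=\mathbb I\{y\ne y'\}$. If $V$ has child $V'$, and $W$ denotes the other parents of $V'$, set
$$d_V(x,x')=\mathbb E_W\,\mathrm{OT}_{d_{V'}}\{K_{V'}(\cdot\mid x,W),\ K_{V'}(\cdot\mid x',W)\}.\tag{1}$$
The nested bound is $\mathrm{NB}_i=d_{Z_i}(0,1)$.

Each $d_V$ is a pseudometric. The recursion solves one transport problem for each $(x,x',w)$, so it takes time polynomial in the size of the probability tables. The usual dynamic programming argument for nested distances gives the following.

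**Theorem 3.3** (Ordering of the Bounds). *Suppose (A1) and (A2) hold, and let $\boldsymbol W$ be the covariates of $Z_i$. Then*
$$\mathrm{TV}_i\le\mathbb E_{\boldsymbol W}\mathrm{TV}\{\mathbb P(Y\in\cdot\mid Z_i=1,\boldsymbol W),\ \mathbb P(Y\in\cdot\mid Z_i=0,\boldsymbol W)\}\le\mathrm{NB}_i\le\mathrm{SB}_i.$$

The proof is in Appendix A.1. The nested bound therefore dominates both the marginal bound and its covariate-adjusted version. A small example shows that it need not be sharp.

**Example 3.4** (Three Values). Let $Z$ be a fair bit, and let $Q,T$ be uniform on $\{0,1,2\}$, all independent. Put $A=Q+Z\bmod 3$. Draw $M$ uniformly from the two values other than $A$, and set $Y=\mathbb I\{M=T\}$.

Here $TE=0$. Distinct values have $d_M=2/3$ and $d_A=1/3$, so $\mathrm{NB}=1/3$. For fixed noise, the mechanism of $M$ is a map without fixed points. It is not constant, so it separates at least two of the three pairs of inputs. Hence $\mathrm{POC}\ge(2/3)(2/3)=4/9$. Equality holds if we rank the three values at random and return the best value other than $A$. Thus $\mathrm{SB}=4/9$.

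## 4 Gaps Between Probabilities of Causation and Their Bounds

### 4.1 A Single Feature

Our first main result gives the largest possible size of the gap in Example 3.4.

**Theorem 4.1** (Worst-Case Gap for One Feature). *There are absolute constants $c,C>0$ such that the following hold under (A1) and (A2), for all $m\ge0$ and $k\ge2$.*

*(i) If $Z_i$ has $m$ mediators, each with at most $k$ values, then*
$$\mathrm{SB}_i\le 2(C\log k)^{\lfloor m/2\rfloor}\,\mathrm{NB}_i.$$

*(ii) There is a model with a binary outcome, at most $k$ values per variable, and a feature $Z_i$ with $m$ mediators, such that*
$$\mathrm{NB}_i=TE_i>0\qquad\text{and}\qquad\mathrm{SB}_i\ge(c\log k)^{\lfloor m/2\rfloor}\,TE_i.$$

The proofs are in Appendices A.2 and A.4. For binary $Y$, the condition $\mathrm{NB}_i=TE_i$ says that the treated and untreated paths can be coupled step by step so that treatment never lowers the outcome. It is a necessary condition for monotonicity that can be checked from $\mathbb P$. Among models that satisfy it, Theorem 4.1 says how much the bound $\mathrm{POC}_i\ge TE_i$ can be improved in the worst case. With just two mediators, our construction has $TE_i=O(1/\log k)$ as $k\to\infty$, while the POC stays above an absolute constant in every compatible SCM.

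A different efficient bound cannot remove the exponential dependence on $m$.

**Theorem 4.2** (Hardness of Approximation). *There is an absolute constant $\alpha>1$ with the following property. Fix $m\ge2$, and consider models satisfying (A1) and (A2) with rational probability tables, unrestricted alphabets, a binary outcome and a feature $Z_i$ with $m$ mediators. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a number $b$ with*
$$b\le\mathrm{SB}_i\le\alpha^{\lfloor m/2\rfloor}b.$$

The proof is in Appendix A.5.

### 4.2 Sums over Features

The objectives in [1, §5.2 and Appendix B] add scores over features. The true POCs all come from one SCM, whereas the bounds $\mathrm{SB}_i$ may be attained by different SCMs. Throughout the rest of the paper, $c_0=10^{-5}$.

**Theorem 4.3** (Gap for a Sum of Features). *The following hold under (A1) and (A2).*

*(i) Let $F$ be a set of binary features, none an ancestor of another. Suppose each has at most $m$ mediators, all with at most $k\ge2$ values. Then some compatible SCM satisfies*
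$$\sum_{i\in F}\mathrm{POC}_i\le2(C\log k)^m\sum_{i\in F}\mathrm{NB}_i.$$

*(ii) Let $r\ge1$, and let $n\ge96$ be a multiple of $32$. There is a model with a binary outcome, at most $6^n$ values per variable, and a set $F$ of $p=(2n)^r$ independent fair root features, each with $2r$ mediators, with the following properties.*

- *For each $i\in F$, some compatible SCM has $Y(Z_i=1)\ge Y(Z_i=0)$ almost surely, and $\mathrm{SB}_i=TE_i=(3n)^{-r}$.*
- *Every compatible SCM satisfies*
$$\sum_{i\in F}\mathrm{POC}_i\ge c_0^r\,p=(3c_0n)^r\sum_{i\in F}\mathrm{SB}_i.$$

*(iii) For the graph and the set $F$ in (ii), the exponent $m=2r$ in (i) can be replaced by $r$, whatever the distribution.*

The proofs are in Appendices A.2 and A.4. Since $n=\log_6k$ for $k=6^n$, part (iii) shows that the example is extremal for its graph, up to the constant in the base.

Now fix $\varepsilon>0$ and choose an admissible $n$ with $2n\ge c_0^{-1/\varepsilon}$. For every $r$ and every compatible SCM, part (ii) gives
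$$\sum_{i\in F}|TE_i|=(2/3)^r<1,\qquad\sum_{i\in F}\mathrm{POC}_i\ge p^{1-\varepsilon}.$$
The second sum can never exceed $p$. Moreover, the marginal bound of [1] is sharp for every feature in $F$. Hence every valid feature-by-feature lower bound has sum below one on this example.

## 5 Construction of the Extremal Models

Both constructions use a module with $2n$ input bits and one output bit.

**Step 1: Choose a parity-check matrix.** Let $n\ge96$ be a multiple of $32$, and put $\ell=n/32$. For $H\in\mathbb F_2^{\ell\times n}$ with columns $H_j$, call $J\subseteq[n]$ *good* if every nonzero $\tau\in\mathbb F_2^\ell$ has $\langle\tau,H_j\rangle=1$ for at least $n/8$ indices $j\in J$.

For uniform $H$ and $J$, this count is $\mathrm{Bin}(n,1/4)$. Hoeffding's inequality and a union bound show that $J$ fails to be good with probability at most $2^\ell e^{-n/32}=(2/e)^\ell<1/2$. We can therefore fix $H$ for which at least half of all subsets are good.

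**Step 2: Define the module.** On input $z=(a,b)\in\{0,1\}^n\times\{0,1\}^n$, set
$$\begin{aligned}
A&=(s,x), &&s=a+b\in\{0,1,2\}^n,\quad x=Ha\in\mathbb F_2^\ell,\\
M&=(s,v), &&v\text{ uniform on }\{v\in\{0,1\}^n:Hv=x\},\\
R&=\mathbb I\{s_I+v_I\ge\Theta\}, &&T=(I,\Theta)\text{ uniform on }[n]\times\{1,2,3\}.
\end{aligned}$$
Here $+$ is integer addition, and we write $\oplus$ for addition over $\mathbb F_2$. The covariate $T$ is an independent root. The only parent of $M$ is $A$, so its mechanism cannot see $z$. The coset makes simultaneous coupling costly, as in [17]. The vector $s$ makes the pairwise couplings ordered, while concealing $a_j$ wherever $s_j=1$.

Write $z^q$ for $z$ with coordinate $q$ flipped. We evaluate $R(z)$ and $R(z^q)$ with the same noise and the same $T$.

**Lemma 5.1** (Properties of the Module).

*(i) $\mathbb E(R\mid z)=\frac12+\frac1{3n}\sum_{q=1}^{2n}(z_q-\frac12)$.*

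*(ii) For each $q$, some mechanism for $M$ with the stated conditional law makes $R$ nondecreasing in $z_q$, for all values of the other inputs, the noise and $T$.*

*(iii) For uniform $z$, every mechanism for $M$ with the stated conditional law satisfies*
$$\frac1{2n}\sum_{q=1}^{2n}\mathbb P\{R(z)\ne R(z^q)\}\ge c_0.$$

The proof is in Appendix A.3.

**Step 3: Compose the modules.** For Theorem 4.1, place $r$ modules in series. Let $R_0=Z_i$ be a fair bit. Module $t$ has an independent root $Q_t=(\zeta_t,q_t)$, uniform on $\{0,1\}^{2n}\times[2n]$. Its input is $\zeta_t$ with coordinate $q_t$ replaced by $R_{t-1}$. Its output is $R_t$, and $Y=R_r$.

For Theorem 4.3, arrange the modules in a complete $2n$-ary tree with $r$ levels. The inputs of the lowest modules are independent fair bits and form $F$. Every other module takes the outputs of $2n$ modules from the level below. The top output is $Y$.

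In both models, intermediate output bits are not separate nodes. The next node $A$ computes them from the preceding nodes $M$ and $T$. Each scored feature therefore has a path
$$Z_i\to A_1\to M_1\to\cdots\to A_r\to M_r\to Y.$$
Every variable is restricted to its support and has at most $6^n$ values. The deterministic nodes are a convenience: Appendix A.6 shows that the gaps persist, with arbitrarily small loss, for positive and faithful distributions.

## 6 Limitations and Future Research

We found the worst-case gap between the sharp and nested bounds for one feature in a finite causal tree. We also showed that individually sharp bounds can miss almost all of a sum of POCs. Three limitations remain.

First, the upper bounds use the tree structure, and Theorem 4.3(i) has no analogue for general graphs. Take independent fair bits $Z_1,Z_2$ and $0<\eta<1/2$. Let $A=Z_1\oplus Z_2$, let $M$ be binary with $\mathbb P(M=1\mid A)=1/2+\eta A$, and let $Y=M\oplus Z_2$. Then $\mathrm{POC}_1=\mathbb P\{M(0)\ne M(1)\}$ ranges over $[\eta,1-\eta]$, and $\mathrm{POC}_2=1-\mathrm{POC}_1$. Both sharp bounds equal $\eta$, but the POCs always sum to one.

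Second, for sums over arbitrary trees, the exponent of $\log k$ lies between $\lfloor m/2\rfloor$ and $m$, and we do not determine it. Our examples also use covariates, so they do not settle the case of a bare Markov chain.

Third, the constants are not optimized. The construction in §5 gives a ratio above one only for very large alphabets. It establishes the worst-case growth rate and does not describe the gap in typical data.

## Appendix A Technical Proofs

### A.1 Proof of Theorem 3.3

A *stepwise coupling* starts from the pair $(0,1)$ at $Z_i$ and follows the path to $Y$. Given a pair $(x,x')$ at $V$, it draws the other parents $W$ of the child $V'$ from their observational law, independently of the past. It then draws the next pair from a coupling of $K_{V'}(\cdot\mid x,W)$ and $K_{V'}(\cdot\mid x',W)$, which may depend on $(x,x',W)$.

By backward induction in (1), the probability of ending with different outcomes from $(x,x')$ is at least $d_V(x,x')$. Equality holds if every chosen coupling is optimal. Thus $\mathrm{NB}_i$ is the least disagreement probability among stepwise couplings.

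In a compatible SCM, the intervention on $Z_i$ does not affect $W$. The pair $(V(Z_i=0),V(Z_i=1))$, the vector $W$ and the noise $e_{V'}$ depend on disjoint sets of noises, so they are independent. The SCM therefore induces a stepwise coupling, and $\mathrm{NB}_i\le\mathrm{SB}_i$.

Finally, condition the optimal stepwise coupling on $\boldsymbol W$. Its two outcomes have laws $\mathbb P(Y\in\cdot\mid Z_i=z,\boldsymbol W)$ for $z=0,1$. They differ with probability at least the total variation distance of these laws. Averaging gives the middle inequality, and convexity of total variation gives the first. ∎

### A.2 Proofs of Theorems 4.1(i), 4.3(i) and 4.3(iii)

#### Part 1: Two Known Results

**Fact 1** [12, 13]. On a finite set, there are jointly defined random variables $\xi_\nu\sim\nu$, one for each distribution $\nu$, with $\mathbb P(\xi_\nu\ne\xi_{\nu'})\le2\,\mathrm{TV}(\nu,\nu')$ for all $\nu,\nu'$.

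**Fact 2** [16]. For every metric $d$ on at most $k\ge2$ points, there is a random ultrametric $u\ge d$ with $\mathbb Eu(x,x')\le C_0\log k\cdot d(x,x')$ for all $x,x'$. Here $C_0$ is absolute.

Fact 2 extends to pseudometrics by identifying points at distance zero, and we allow ultrametrics to vanish on distinct points. Rounding positive values up to integer powers of two preserves the ultrametric inequality. By averaging, for every finite measure $\pi$ on pairs, there is such a rounded ultrametric with
$$u\ge d,\qquad\int u\,\mathrm d\pi\le2C_0\log k\int d\,\mathrm d\pi.\tag{2}$$

#### Part 2: Coupling on an Ultrametric

Fix a rounded ultrametric $u$ on a finite set. Call its closed balls and the singletons *clusters*. They form a rooted tree under inclusion. For a nonroot cluster $B$, let $B^+$ be the smallest strictly larger cluster. Say that $B$ *separates* $x,x'$ if it contains exactly one of them. Then
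$$\sum_{B\text{ separates }x,x'}\operatorname{diam}_u(B^+)\le4u(x,x').\tag{3}$$
Indeed, the smallest cluster containing both points has diameter $u(x,x')$. As $B$ ranges over clusters containing $x$ but not $x'$, the sets $B^+$ are distinct nested balls inside that cluster. Their diameters are distinct, and each is zero or a power of two. They therefore sum to at most $2u(x,x')$. The same holds with $x,x'$ exchanged.

The next lemma is the hierarchical rounding of [12]. We prove it because we need exact marginals.

**Lemma A.1.** *There are jointly defined variables $\xi_\nu\sim\nu$ with $\mathbb Eu(\xi_\nu,\xi_{\nu'})\le8\,\mathrm{OT}_u(\nu,\nu')$ for all $\nu,\nu'$.*

*Proof.* For each $\nu$, walk from the root cluster to a singleton. At a cluster $D$, choose a cluster $B$ with $B^+=D$ with probability $\nu(B)/\nu(D)$. Couple these choices across all $\nu$ by Fact 1, independently at different clusters. The endpoint $\xi_\nu$ has law $\nu$.

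Fix $D$, and suppose without loss of generality that $0<\nu(D)\le\nu'(D)$. If either mass is zero, the walks cannot both reach $D$. Both reach it with probability at most $\nu(D)$, so they part there with probability at most
$$2\nu(D)\sum_{B^+=D}\Big(\frac{\nu'(B)}{\nu'(D)}-\frac{\nu(B)}{\nu(D)}\Big)_+\le2\sum_{B^+=D}|\nu(B)-\nu'(B)|.$$
Walks that part at $D$ end at distance at most $\operatorname{diam}_u(D)$. Hence
$$\mathbb Eu(\xi_\nu,\xi_{\nu'})\le2\sum_B\operatorname{diam}_u(B^+)\,|\nu(B)-\nu'(B)|.$$
Under any coupling of $\nu,\nu'$, the cluster $B$ separates the pair with probability at least $|\nu(B)-\nu'(B)|$. Apply (3) to an optimal coupling. ∎

#### Part 3: Two Mechanisms Share One Logarithm

Let $F$ be as in Theorem 4.3(i). Call a node *active* if it belongs to $F$ or descends from a member of $F$. Give the inactive nodes and the members of $F$ any mechanisms with the correct conditional laws. We choose the remaining mechanisms in order toward $Y$.

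For active $V$, let $\mu_V$ be the sum of the laws of $(V(Z_i=0),V(Z_i=1))$ over the features in $F$ that equal $V$ or are its ancestors. This measure depends only on the mechanisms of $V$ and its ancestors. Define
$$\Phi_V=\int d_V\,\mathrm d\mu_V,\qquad\Psi_V=\sum_{U\text{ active parent of }V}\Phi_U.$$
Then $\Phi_{Z_i}=\mathrm{NB}_i$ for $i\in F$, and $\Phi_Y=\sum_{i\in F}\mathrm{POC}_i$.

**Lemma A.2.** *Let $V\notin F$ be active, and fix the mechanisms of its ancestors. Each of the following can be achieved by mechanisms with the correct conditional laws.*

*(a) If $V\ne Y$ has at most $k$ values, then $\Phi_V\le C\log k\cdot\Psi_V$. If $V$ is also the only active parent of its child $V'$, then $\Phi_{V'}\le C\log k\cdot\Psi_V$ as well.*

*(b) If $V=Y$, then $\Phi_V\le2\Psi_V$.*

*(c) If $V$ has just one active parent and that parent is binary, then $\Phi_V=\Psi_V$.*

*Proof.* For an active parent $U$, let $W_U$ be the other parents of $V$. By the independence noted in Appendix A.1, every cost function $\kappa$ satisfies
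$$\int\kappa\,\mathrm d\mu_V=\sum_U\int\mathbb E\,\kappa\{h_V(x,W_U,e_V),h_V(x',W_U,e_V)\}\,\mu_U(\mathrm dx,\mathrm dx').\tag{4}$$
Here $x,x'$ occupy the argument for $U$, and $W_U$ has its observational law.

For (b), couple all rows of $K_Y$ by Fact 1 and use $\mathrm{OT}_{d_Y}=\mathrm{TV}$ in (4). For (c), couple $K_V(\cdot\mid0,w)$ and $K_V(\cdot\mid1,w)$ optimally for each $w$.

For (a), let $\pi_{U,x,x',w}$ be a $d_V$-optimal coupling of $K_V(\cdot\mid x,w)$ and $K_V(\cdot\mid x',w)$. Put
$$\pi=\sum_U\int\mathbb E\,\pi_{U,x,x',W_U}\,\mu_U(\mathrm dx,\mathrm dx').$$
By (1), $\int d_V\,\mathrm d\pi=\Psi_V$. Choose $u\ge d_V$ by (2), and define $h_V$ by applying Lemma A.1 to the rows of $K_V$. Equation (4) gives
$$\Phi_V\le\int u\,\mathrm d\mu_V\le8\int u\,\mathrm d\pi\le16C_0\log k\cdot\Psi_V.\tag{5}$$

We use the same $u$ to build the mechanism of $V'$. Choose a point $x_B$ in every cluster $B$, and fix a value $w$ of the other parents $W$ of $V'$. We generate variables $G_B^w\sim K_{V'}(\cdot\mid x_B,w)$ down the cluster tree. Start at the root. Then draw $G_B^w$ conditionally on $G_{B^+}^w$ so that the two form a $d_{V'}$-optimal coupling. Set $h_{V'}(x,w)=G_{\{x\}}^w$, which has the correct law.

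The path from $\{x\}$ to $\{x'\}$ in the cluster tree uses exactly the edges $(B,B^+)$ for which $B$ separates $x,x'$. The triangle inequality and (1) give
$$\mathbb E\,d_{V'}\{h_{V'}(x,W),h_{V'}(x',W)\}\le\sum_{B\text{ separates }x,x'}d_V(x_B,x_{B^+})\le4u(x,x').$$
The last step uses $d_V(x_B,x_{B^+})\le\operatorname{diam}_u(B^+)$ and (3). Since $V$ is the only active parent of $V'$, equations (4) and (5) yield
$$\Phi_{V'}\le4\int u\,\mathrm d\mu_V\le64C_0\log k\cdot\Psi_V.$$
Take $C\ge64C_0$ with $C\log2\ge1$. ∎

#### Part 4: Counting the Logarithms

For Theorem 4.1(i), take $F=\{i\}$. Write the path as $V_0=Z_i,V_1,\dots,V_m,V_{m+1}=Y$, and put $r=\lfloor m/2\rfloor$. Apply Lemma A.2(c) to $V_1$. Apply (a) to the $r$ pairs $(V_2,V_3),\dots,(V_{2r},V_{2r+1})$. If $m$ is even, this reaches $Y$. If $m$ is odd, apply (b) to $Y$. The resulting compatible SCM has $\mathrm{POC}_i\le2(C\log k)^r\mathrm{NB}_i$.

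For Theorem 4.3(i), apply the first assertion of (a) at every mediator and (b) at $Y$. Each term $\mathrm{NB}_i$ acquires at most $m$ factors $C\log k$ and one factor $2$.

For Theorem 4.3(iii), apply (a) to the pair $(A,M)$ in every module and (b) at $Y$. Each path meets $r$ such pairs. ∎

### A.3 Proof of Lemma 5.1

#### Part 1: The Conditional Mean

Since a good set exists, every nontrivial combination of the rows of $H$ has weight at least $n/8>1$. Thus $H$ is onto, and its row space contains no unit vector $\mathbf 1_j$. No coordinate therefore vanishes on all of $\ker H$. It follows that $v_j$ is a fair bit on every coset of $\ker H$.

Since $s_j+v_j\in\{0,1,2,3\}$, averaging over $T$ and $v$ gives
$$\mathbb E(R\mid z)=\frac1{3n}\sum_{j=1}^n\Big(s_j+\frac12\Big).$$
This is (i), because $\sum_js_j=\sum_qz_q$.

#### Part 2: A Monotone Mechanism for Each Input

Fix a map $\sigma$ with $H\sigma(x)=x$, and let the noise $\omega$ be uniform on $\ker H$.

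If the chosen input is $b_j$, set $v=\sigma(x)\oplus\omega$. Raising $b_j$ raises $s_j$ and leaves $v$ unchanged.

If the chosen input is $a_j$, write $\bar s_j=s_j\bmod2$ and set
$$v=\sigma(x\oplus\bar s_jH_j)\oplus\bar s_j\mathbf 1_j\oplus\omega.$$
This vector is uniform on the solutions of $Hv=x$. Raising $a_j$ adds $H_j$ to $x$ and flips $\bar s_j$. The argument of $\sigma$ is unchanged, so only coordinate $j$ of $v$ flips. Hence $s_j+v_j$ increases by $0$ or $2$.

In both cases, no coordinate of $s+v$ decreases. This proves (ii).

#### Part 3: A Lower Bound for Every Mechanism

Condition on the noise of $M$. Almost surely, the mechanism is then a map $(s,x)\mapsto(s,f(s,x))$ with $Hf(s,x)=x$. Put $\Lambda(z)=s+f(s,x)$. Averaging over $T$ gives
$$\mathbb P_T\{R(z)\ne R(z')\}=\frac{\|\Lambda(z)-\Lambda(z')\|_1}{3n}.\tag{6}$$

For uniform $z$, the set $J=\{j:s_j=1\}$ is a uniform subset of $[n]$. It is good with probability at least $1/2$. Fix $s$ for which $J$ is good. Given $s$, the bits $(a_j)_{j\in J}$ are uniform and the other bits of $a$ are fixed. The columns $(H_j)_{j\in J}$ span $\mathbb F_2^\ell$, so $x$ is uniform.

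We first show that $f(s,\cdot)$ sends typical pairs far apart. Let $\gamma=2^{-10}$, whose binary entropy is less than $1/64$. At most $2^{n/64}\le2^{\ell-1}$ binary vectors have weight at most $\gamma n$. Thus at least half of the elements of $\mathbb F_2^\ell$ have no such preimage under $H$. For independent uniform $x,x'$, the vector $f(s,x)\oplus f(s,x')$ has the uniform image $x\oplus x'$. Hence
$$\mathbb E\|f(s,x)-f(s,x')\|_1\ge\gamma n/2.\tag{7}$$

Next we pass to nearby pairs. For any $g:\mathbb F_2^\ell\to\{0,1\}$, Parseval's identity and the goodness of $J$ give
$$\begin{aligned}
\sum_{j\in J}\mathbb E|g(x)-g(x\oplus H_j)|
&=4\sum_{\tau\ne0}\hat g(\tau)^2\,\#\{j\in J:\langle\tau,H_j\rangle=1\}\\
&\ge\frac n2\operatorname{Var}(g)=\frac n4\,\mathbb E|g(x)-g(x')|.
\end{aligned}$$
Apply this to every coordinate of $f(s,\cdot)$ and use (7):
$$\sum_{j\in J}\mathbb E\|f(s,x)-f(s,x\oplus H_j)\|_1\ge\gamma n^2/8.$$

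Let $z^{(j)}$ be $z$ with both $a_j$ and $b_j$ flipped. For $j\in J$, this operation preserves $s$ and adds $H_j$ to $x$. Averaging over $s$ gives
$$\sum_{j=1}^n\mathbb E\|\Lambda(z)-\Lambda(z^{(j)})\|_1\ge\gamma n^2/16.$$
A double flip consists of two single flips, each of which preserves the uniform law. By the triangle inequality, the left side is at most $\sum_{q=1}^{2n}\mathbb E\|\Lambda(z)-\Lambda(z^q)\|_1$. Using (6) and averaging over the noise, we obtain
$$\frac1{2n}\sum_{q=1}^{2n}\mathbb P\{R(z)\ne R(z^q)\}\ge\frac{\gamma}{96}>c_0.\qquad∎$$

### A.4 Proofs of Theorems 4.1(ii) and 4.3(ii)

By Lemma 5.1(i), a module with uniform input has a fair output. Hence every module in both constructions has uniform input. Compatibility fixes the deterministic mechanisms almost surely, so only the mechanisms of the nodes $M$ affect the POCs.

#### Part 1: Modules in Series

Lemma 5.1(i) gives $\mathbb E(R_t\mid R_{t-1})-\frac12=(R_{t-1}-\frac12)/(3n)$. Thus $TE_i=(3n)^{-r}$.

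In any compatible SCM, module $t$ defines a random map $R_{t-1}\mapsto R_t$ on $\{0,1\}$. These maps are independent, and each is nonconstant with probability at least $c_0$ by Lemma 5.1(iii). Their composition is nonconstant exactly when all of them are. Hence $\mathrm{SB}_i\ge c_0^r$.

To find $\mathrm{NB}_i$, we construct an ordered stepwise coupling. If the two incoming bits of a module agree, couple the two copies identically. If they are $(0,1)$, the two values of $A$ are $(s,x)$ and $(s+\mathbf 1_j,x')$ for some $j$, with $x'\in\{x,x\oplus H_j\}$. Draw $v$ uniformly subject to $Hv=x$. Set $v'=v$ if $x'=x$, and $v'=v\oplus\mathbf 1_j$ otherwise.

Both marginals are correct, and $s+v\le s+\mathbf 1_j+v'$ coordinatewise. The output bits are therefore ordered. By induction the outcomes are ordered, so they differ with probability $TE_i$. Appendix A.1 gives $\mathrm{NB}_i\le TE_i$, and Theorem 3.3 gives equality. We have shown that
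$$\mathrm{SB}_i\ge(3c_0n)^r\,TE_i,\qquad\mathrm{NB}_i=TE_i.$$

For $m\ge2$ and $k\ge6^{96}$, take $r=\lfloor m/2\rfloor$, and let $n$ be the largest multiple of $32$ with $6^n\le k$. Then $n\ge\frac34\log_6k$, which gives the claim for small enough $c$. If $m$ is odd, append a binary copy of the outcome. This changes none of the three quantities.

Finally, decrease $c$ so that $c\log(6^{96})\le1$. When $m<2$ or $k<6^{96}$, a chain of binary copies has ratio one and suffices. ∎

#### Part 2: A Tree of Modules

Iterating Lemma 5.1(i) gives
$$\mathbb E(Y\mid Z_i,\ i\in F)=\frac12+(3n)^{-r}\sum_{i\in F}\Big(Z_i-\frac12\Big).$$
So $TE_i=(3n)^{-r}$. For a fixed $i$, use Lemma 5.1(ii) in each module on its path, choosing the input through which the path enters. This compatible SCM has $Y(Z_i=1)\ge Y(Z_i=0)$. Thus $\mathrm{POC}_i=TE_i$ in this SCM, and $\mathrm{SB}_i=TE_i$ by Theorem 3.3.

Now take any compatible SCM. Define the *total influence* at a module as the sum, over the features below it, of the probability that flipping that feature changes its output. Assign total influence one to a feature itself.

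A feature entering through input $q$ changes the output exactly when two events occur. The feature must change input $q$, and the module must give different outputs for the two values of that input. These events depend on disjoint sets of noises. The other inputs are independent fair bits, so the second event has probability $\mathbb P\{R(z)\ne R(z^q)\}$.

By Lemma 5.1(iii), the total influence at a module is at least $2nc_0$ times the smallest total influence at its inputs. Induction over the $r$ levels gives $\sum_{i\in F}\mathrm{POC}_i\ge(2nc_0)^r=c_0^rp$. ∎

### A.5 Proof of Theorem 4.2

We use the following known result [19, 20]: for some $\delta>0$, it is NP-hard to approximate the size of a maximum cut in a cubic graph within relative error $\delta$.

Take a cubic graph with $N$ edges, and let $\lambda\ge1/2$ be the largest fraction of edges in a cut. Its double cover has vertices $(x,\beta)$ with $\beta\in\{0,1\}$. It joins $(x,\beta)$ to $(x',1-\beta)$ whenever $xx'$ is an edge. The cover is cubic and has $2N$ edges.

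Define a module with one input bit $z$ and two independent covariates. The covariate $Q=(x_0,x_1)$ is a uniform oriented edge of the graph, and $T$ is a uniform edge of the cover. Set
$$A=x_z,\qquad M=(A,\text{a fair bit}),\qquad R=\mathbb I\{M\in T\}.$$
A mechanism for $M$ is a random two-coloring of the graph with fair marginals.

The two values of $M$, for $z=0$ and $z=1$, are distinct vertices of the cover. They are adjacent exactly when the coloring cuts $Q$. The number of cover edges containing exactly one of them is four if they are adjacent and six otherwise. So the module is nonconstant with probability
$$\frac{3-\mathbb P(Q\text{ is cut})}{N}\ge\frac{3-\lambda}N.$$
A maximum cut, with its two colors exchanged at random, attains equality.

Place $r=\lfloor m/2\rfloor$ of these modules in series, starting from a fair bit. Absorb intermediate output bits into the next node $A$, and append a copy of the outcome if $m$ is odd. The tables have polynomial size. As in Appendix A.4, the probabilities multiply, so
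$$\mathrm{SB}_i=\{(3-\lambda)/N\}^r.$$
If $b\le\mathrm{SB}_i\le\alpha^rb$, then $(3-\lambda)/\alpha\le Nb^{1/r}\le3-\lambda$. This determines $\lambda$ within additive error $3(\alpha-1)$, and hence within relative error $6(\alpha-1)$. Taking $\alpha=1+\delta/12$ proves the theorem. ∎

### A.6 Positive and Faithful Versions

Suppose every row of every probability table changes by at most $\eta$ in total variation. Given an SCM for the old tables, modify each mechanism using extra independent noise and a maximal coupling of each old row with the new one. This gives an SCM for the new tables.

Under a fixed intervention, the two SCMs disagree somewhere with probability at most $\eta|\mathcal G|$, where $|\mathcal G|$ is the number of nodes. Each $\mathrm{POC}_i$ thus changes by at most $2\eta|\mathcal G|$. The argument is symmetric, so $\mathrm{SB}_i$ and the minimum of $\sum_{i\in F}\mathrm{POC}_i$ are continuous in the tables. So are $TE_i$ and $\mathrm{NB}_i$, since finite transport values are continuous in their costs and marginals.

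For a discrete Bayesian network, unfaithful tables have Lebesgue measure zero [21]. Tables with a zero entry also have measure zero. Positive, faithful distributions therefore approximate our examples, and all the quantities above, as closely as desired.

## References

[1] H. Cai, Y. Wang, M. I. Jordan and R. Song. On learning necessary and sufficient causal graphs. *NeurIPS*, 2023. arXiv:2301.12389.

[2] J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 2000.

[3] P. Dawid, M. Humphreys and M. Musio. Bounding causes of effects with mediators. arXiv:1907.00399, 2019.

[4] S. Mueller, A. Li and J. Pearl. Causes of effects: learning individual responses from population data. *IJCAI*, 2022.

[5] X. Shu and A. Li. Unified sharp bounds on probabilities of causation. arXiv:2610.27398, 2026.

[6] *Bounding the probability of causation for general outcomes, with covariates and mediators.* arXiv:2612.13511, 2026.

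[7] Y. Qi and X. Xiong. The missing corner: when sharp causal bounds fail to compose. arXiv:2610.08197, 2026.

[8] J. Zhang, J. Tian and E. Bareinboim. Partial counterfactual identification from observational and experimental data. *ICML*, 2022.

[9] M. Zaffalon, A. Antonucci and R. Cabañas. Causal expectation-maximisation. arXiv:2011.02912, 2020.

[10] G. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM Journal on Optimization*, 2012.

[11] P. Cheridito and S. Eckstein. Optimal transport and Wasserstein distances for causal models. *Bernoulli*, 2025.

[12] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *Journal of the ACM*, 2002.

[13] O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv:1903.00632, 2019.

[14] G. Lorberbom, D. D. Johnson, C. J. Maddison, D. Tarlow and T. Hazan. Learning generalized Gumbel-max causal mechanisms. *NeurIPS*, 2021.

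[15] M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

[16] J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 2004.

[17] S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 2006.

[18] J. A. Fill and M. Machida. Stochastic monotonicity and realizable monotonicity. *Annals of Probability*, 2001.

[19] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.

[20] P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.

[21] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
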